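# Exact Connectionist Representation of First-Order Logic Programs: The Limits of Any Constructive Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that approximate a covered first-order logic program can be computed from the program, once an accuracy and a number of iterations are fixed. We ask which programs are run by a single finite network exactly and for all time, and whether that network can be computed too. We prove that its existence is a $\Sigma^1_1$-complete problem, already for unary predicates over zero and successor. When a network exists, no computable or even hyperarithmetical function of the program bounds its size. Both results follow from a classification: the symbolic extension entropies of finite covered programs are precisely the suprema of $\Pi^1_1$ sets of nonnegative rationals.

## 1 Introduction

A finite logic program with function symbols speaks about infinitely many ground atoms. A connectionist system has finitely many units, but each holds a real number. Much work on first-order neural-symbolic integration rests on the hope that the second kind of infinity can absorb the first. This representation problem heads the list of challenges in [3].

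The usual plan is to let one pass through a network perform one application of the single-step operator $T_P$, and to feed the output back. For propositional programs this works without error, and the network can be read off the program [19]. For first-order programs, approximating networks were shown to exist in [20; 17]. Bader, Hitzler and Witzel [5] showed how to compute them, and a learning system followed [4].

These networks depend on the accuracy. For programs with cycles they also depend on the number of iterations, a limitation noted in [5, Section 3.2]. Two other results avoid fixing an accuracy by passing to a limit. If the embedded operator is Lipschitz, its graph is the attractor of an iterated function system [2]. Also, every continuous function on an interval is the limit in time of the outputs of one recurrent network [1]. In neither case does a step of the network perform a step of the program.

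In this paper we determine whether the exact, constructive translation of the propositional case has a first-order counterpart. We first show that injective embeddings into the reals fail even for the addition program. We therefore allow several network states to stand for one interpretation. Exact representability is then governed by the symbolic extension entropy $H(P)$ of the program. This link is assembled from known results on smooth maps and serves only as a tool. Our main results are the following.

1. The values of $H(P)$ are exactly the suprema of $\Pi^1_1$ sets of nonnegative rationals.
2. It is $\Sigma^1_1$-complete whether a finite covered program has an exact network. Hence no condition expressible in first-order arithmetic describes these programs.
3. No algorithm, even with a hyperarithmetical oracle, produces an exact network for every program that has one.
4. Some program has an exact network, but the numerical precision needed to read the first $l$ atoms has no hyperarithmetical bound in any standard network.

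All four hold for unary predicates over $0$ and $s$, the language of the running example in [5]. There the embedded operator is always Lipschitz.

The closest earlier work lies in topological dynamics. Burguet and McGoff [10] showed that the transfinite process defining symbolic extension entropy can take any countable number of stages. Their systems come from an abstract realisation theorem, and their result concerns the length of the process rather than the complexity of its outcome. Descriptive complexity has been studied for other entropy properties, such as completely positive entropy (see [12]). For comparison, the ordinary topological entropy of a computable system is a $\Sigma^0_2$ real [16]. To our knowledge, results 1 and 2 are new even for arbitrary computable maps of Cantor space.

Section 2 fixes terminology, and Section 3 relates exact networks to $H(P)$. Section 4 contains the central construction, which turns well-foundedness of trees into a statement about sums of rates. Section 5 builds these rates into finite programs. Section 6 derives the four results, and Section 7 lists open problems.

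## 2 Preliminaries

Throughout, $0\in\mathbb N$, logarithms have base 2, and $\mathbb R^d$ carries the maximum norm.

### 2.1 Logic Programs

All programs are finite, may use negation, and have an infinite Herbrand base $\mathcal B_P$. They are *covered*: every variable in the body of a clause occurs in its head. The space of interpretations is $\mathcal I_P=2^{\mathcal B_P}$ with the product topology. The set $T_P(I)$ consists of the heads of those ground clauses whose bodies hold in $I$. The operator $T_P$ is continuous and computable.

We fix a computable enumeration of $\mathcal B_P$ and write $\mathcal A_l$ for its first $l$ atoms. A *run* is a sequence $(I_t)_{t\in\mathbb Z}$ with $I_{t+1}=T_P(I_t)$. The runs form a nonempty compact space $Z_P$, on which the time shift $\sigma$ acts.

A program is *monadic* if its language consists of $0$, $s$ and unary predicates. We write $n$ for $s^n(0)$ and call the atoms with argument $n$ *cell* $n$. If atoms are enumerated cell by cell, then $T_P(I)\cap\mathcal A_l$ depends only on $I\cap\mathcal A_{l+O(1)}$. So the embedded operator of [5] is Lipschitz.

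Monadic programs can express cellular automata on a half-line (cf. [6]). Suppose each cell holds finitely many bits, one rule updates every cell $n\ge1$ from cells $n-1,n,n+1$, and another updates cell $0$ from cells $0,1$. Then we use one predicate for each bit and one clause for each true line of its truth table.

**Example 2.1.** Our running example is the program $P_{\rm belt}$:

$$
\begin{aligned}
\mathit{wall}(X)&\leftarrow \mathit{wall}(X)\\
\mathit{left}(X)&\leftarrow \mathit{left}(s(X))\wedge\neg \mathit{wall}(s(X))\\
\mathit{left}(X)&\leftarrow \mathit{right}(X)\wedge \mathit{wall}(s(X))\\
\mathit{right}(s(X))&\leftarrow \mathit{right}(X)\wedge\neg \mathit{wall}(s(X))\\
\mathit{right}(X)&\leftarrow \mathit{left}(X)\wedge \mathit{wall}(X)
\end{aligned}
$$

Bits circulate between fixed walls. Such conveyor belts are a familiar device in cellular automata, see e.g. [25].

In a run with a wall at $n$, let $x_n(t)$ be the truth value of $\mathit{left}(n)$ at time $t$. For every cell $i\ge n$ before the next wall,

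$$\mathit{left}(i)_t=x_n(t+i-n),\qquad \mathit{right}(i)_t=x_n(t-1-i+n).\tag{1}$$

If the next wall is at $m$, the only constraint on $x_n$ is that it be $2(m-n)$-periodic. If there is no next wall, $x_n$ is arbitrary.

### 2.2 Connectionist Systems

A *network* is a map $F:\mathbb R^d\to\mathbb R^d$ for which there are $C^\infty$ maps $F_0,\dots,F_{M-1}$ on $\mathbb R^d$, called its *pieces*, with $F(x)\in\{F_0(x),\dots,F_{M-1}(x)\}$ for all $x$. This class is closed under composition. It includes the architectures of [5], any number of layers, step functions and multiplicative gates.

A *standard network* has three layers:

$$F(x)=b+\sum_{i=1}^N v_i\,\varphi(\langle w_i,x\rangle+b_i).$$

Here $\varphi$ is the logistic sigmoid, the rectifier, the triangle $\max(0,1-|u|)$, the Gaussian $e^{-u^2}$, or the raised cosine, which equals $(1+\cos\pi u)/2$ on $[-1,1]$ and $0$ elsewhere. The parameters are arbitrary reals. The *size* is the least integer bounding $d$, $N$ and the absolute values of all parameters.

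### 2.3 Symbolic Extensions

A *subshift* is a nonempty closed shift-invariant set $Y\subseteq A^{\mathbb Z}$, with $A$ finite. If $L_n(Y)$ is the set of its words of length $n$, its topological entropy is

$$h(Y)=\lim_n\tfrac1n\log|L_n(Y)|=\inf_n\tfrac1n\log|L_n(Y)|.$$

A *symbolic extension* of an invertible system $Z$ is a continuous surjection $\pi:Y\to Z$ from a subshift that commutes with the dynamics. We put

$$H(P):=\inf\{h(Y)\mid \pi:Y\to Z_P\text{ is a symbolic extension}\},$$

with $\inf\emptyset=\infty$. We use two published theorems. A general reference is [13].

**Theorem 2.2** (Buzzi [11]; Boyle, Fiebig and Fiebig [8]). *The system of two-sided orbits of a $C^\infty$ self-map of a compact manifold has a symbolic extension in which every invariant measure has the same entropy as its image.*

By the variational principle, each closed invariant subset $\Omega$ of that system has a symbolic extension of entropy $h(\Omega)$.

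For the second theorem, exhaust $\mathcal B_P$ by an increasing sequence of finite sets. For an invariant probability measure $\mu$ on $Z_P$, let $h_r(\mu)$ be the entropy of the process that records the atoms of the $r$-th set. The functions $h_r$ and $h_{r+1}-h_r$ are affine and upper semicontinuous in the weak-star topology.

**Theorem 2.3** (Boyle and Downarowicz [7]; see [9, Sections 2.4 and 2.5]). *Let $E$ be a bounded affine function on the invariant measures of $Z_P$. If every $E-h_r$ is nonnegative and upper semicontinuous, then $H(P)\le\sup E$.*

### 2.4 Trees and the Analytical Hierarchy

A *tree* is a prefix-closed set of finite sequences of natural numbers. It is *well-founded* if it has no infinite path. A set is $\Sigma^1_1$ if it can be defined by existential quantifiers over functions followed by an arithmetical formula. Complements of such sets are $\Pi^1_1$. A function is *hyperarithmetical* if its graph is both $\Sigma^1_1$ and $\Pi^1_1$.

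Besides the recursion theorem, we need two results of Kleene [24].

- From an index of a $\Pi^1_1$ set $Q$ one can compute uniformly decidable trees $V_q$ such that $q\in Q$ if and only if $V_q$ is well-founded.
- The $\Pi^1_1$ relations are closed under the quantifier "there is a hyperarithmetical function".

## 3 Representing Programs Exactly

### 3.1 Ruling out Injective Embeddings

The networks of [20; 5] approximate $R\circ T_P\circ R^{-1}$ for an injective embedding $R$. One might hope that a better choice of $R$ would remove the error. Consider, however, the acyclic program $P_+$:

$$\mathit{plus}(0,Y,Y).\qquad \mathit{plus}(s(X),Y,Z)\leftarrow \mathit{plus}(X,s(Y),Z).$$

Standard networks and their compositions are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [15], so the following theorem applies to them.

**Theorem 3.1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be definable in an o-minimal expansion of the real field. No injective map $R:\mathcal I_{P_+}\to\mathbb R^d$, continuous or not, satisfies $F\circ R=R\circ T_{P_+}$.*

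*Proof.* Suppose $R$ does, and write $T=T_{P_+}$. We show by induction on $n$ that the definable set $X_n(I)=\{x\mid F^n(x)=F^n(R(I))\}$ has dimension at least $n$ for every $I$. This is clear for $n=0$ and impossible for $n>d$.

Let $J_z$ be $I$ with the value of $\mathit{plus}(0,n,z)$ reversed. Then $T^n(J_z)$ and $T^n(I)$ differ exactly at $\mathit{plus}(n,0,z)$. This atom occurs in no body, so $T^{n+1}(J_z)=T^{n+1}(I)$. Hence $X_{n+1}(I)$ contains all the sets $X_n(J_z)$. As $R$ is injective, they are infinitely many distinct fibres of $F^n$, each of dimension at least $n$.

The points of $F^n(X_{n+1}(I))$ whose fibres have dimension at least $n$ thus form an infinite definable set, which has dimension at least 1. The fibre dimension formula [14, Chapter 4] gives $\dim X_{n+1}(I)\ge n+1$. □

We therefore allow several states to represent the same interpretation.

**Definition 3.2.** A network $F$ *represents $P$ exactly* if there are a compact set $K$ with $F(K)\subseteq K$ and continuous maps $\mathrm{enc}:\mathcal I_P\to K$ and $\mathrm{dec}:K\to\mathcal I_P$ such that

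$$\mathrm{dec}\circ\mathrm{enc}=\mathrm{id},\qquad \mathrm{dec}\circ F=T_P\circ\mathrm{dec}\ \text{ on }K.$$

A *precision function* is a map $\rho:\mathbb N\to\mathbb N$ such that states at distance less than $2^{-\rho(l)}$ decode to interpretations that agree on $\mathcal A_l$.

Thus $\mathrm{dec}(F^n(\mathrm{enc}(I)))=T_P^n(I)$ for all $I$ and $n$. A constant slowdown is covered, since powers of networks are networks.

Compactness guarantees a precision function: as in [5], each atom can be read at a precision that does not depend on time. Some restriction on encodings is unavoidable (for a general framework, see [23]). Without compactness, the state could consist of $R(I)$ and a step counter, leaving everything to the decoder.

### 3.2 Passing between Networks and Subshifts

**Lemma 3.3.** *Let $F$ be a network on $\mathbb R^d$ with $M$ pieces, and let $K$ be compact with $F(K)\subseteq K$. Let $\mathrm{dec}:K\to\mathcal I_P$ be a continuous surjection with $\mathrm{dec}\circ F=T_P\circ\mathrm{dec}$. If $L\ge1$ is a Lipschitz constant of all pieces on $K$, then*

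$$H(P)\le\log M+d\log L.$$

*If the pieces are affine, then $H(P)\le\log M$.*

*Proof.* Let $\Omega$ be the compact system of pairs $(\omega,x)\in\{0,\dots,M-1\}^{\mathbb Z}\times K^{\mathbb Z}$ such that $x_{t+1}=F_{\omega_t}(x_t)$ for all $t$ and $(\mathrm{dec}(x_t))_t$ is a run. It maps onto $Z_P$. Indeed, given a run, start $F$ at time $-n$ in a preimage of $I_{-n}$, and take a limit point as $n\to\infty$.

Put $\theta(\omega)=\sum_{t\ge0}2\omega_t(2M)^{-t-1}\in\mathbb R/\mathbb Z$. Then $\theta(\sigma\omega)=2M\theta(\omega)$. If $\omega_0=i$, then $\theta(\omega)$ lies in the arc $[i/M,\,i/M+1/(2M)]$, and these arcs are disjoint. Choose smooth functions $\chi_i$ equal to 1 on the $i$-th arc and 0 on the others. Choose a smooth compactly supported $\beta$ equal to 1 on $K$. The map

$$(\theta,x)\mapsto\Big(2M\theta,\ \beta(x)\sum_i\chi_i(\theta)F_i(x)\Big)$$

extends smoothly to the product of the circle and the sphere $\mathbb R^d\cup\{\infty\}$. The assignment $(\omega,x)\mapsto(\theta(\sigma^t\omega),x_t)_t$ embeds $\Omega$ among its two-sided orbits. So $H(P)\le h(\Omega)$ by Theorem 2.2.

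To bound $h(\Omega)$, fix $\epsilon>0$ and one of the $M^n$ words $\omega_0\dots\omega_{n-1}$, and count $\epsilon$-separated segments $(x_0,\dots,x_{n-1})$. Their starting points are $\epsilon L^{-n}$-separated, so there are $O(L^{dn})$ of them. If the pieces are affine, the segments lie in an affine space of dimension at most $d$ and form a set of diameter at most $\operatorname{diam}K$. By a volume comparison there are then at most $(1+2\operatorname{diam}K/\epsilon)^d$. □

A standard network of size $\kappa$ has $M\le3^N$ and $L\le2\kappa^4$. If it represents $P$ exactly, then

$$H(P)\le7\kappa^2,\qquad\text{and } H(P)\le2N\text{ for rectifier or triangular units.}\tag{2}$$

The converse uses the classical coding of a shift by a horseshoe in the plane (cf. [22]).

**Theorem 3.4.** *A program $P$ has an exact network if and only if $H(P)<\infty$. In that case it has a standard one with $d=2$, for each of the five activation functions. For each activation function, one fixed network serves all programs with $H(P)<1$.*

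*Proof.* Necessity is Lemma 3.3. Conversely, let $\pi:Y\to Z_P$ be a symbolic extension over an alphabet $A$.

*Encoding.* Choose $1\le r_1\le r_2\le\dots$ and maps $\phi_j$ with $(\pi y)_0\cap\mathcal A_j=\phi_j(y_{[-r_j,r_j]})$. Put $\ell_j=2r_{j+1}$. There is $\tau_j\ge r_j$ such that, for all $I$ and $t\ge\tau_j$, the sequence $(T_P^{t+i}(I)\cap\mathcal A_j)_{0\le i<\ell_j}$ occurs in a run. Otherwise some sequence occurring in no run would appear at arbitrarily late times, and compactness would give a run containing it.

Cut $[\tau_1,\infty)$ into consecutive blocks: first some of length $\ell_1$, then some of length $\ell_2$, and so on. Use at least one of each kind, and enough that the blocks of kind $j$ start at a time $s_j\ge\tau_j$.

Fix $I$. For a block $[t,t+\ell_j)$ of kind $j$, choose a word of $Y$ on $[t-r_j,t+\ell_j+r_j)$ that $\phi_j$ maps to the sequence above. Let the choice depend only on $j$ and that sequence. Write the words of successive blocks alternately on two tracks. By the choice of $\ell_j$, words on one track do not overlap. Let a third, binary track name the track of the current block, and fill unused nonnegative positions with fixed letters. At positions $-1,-2,\dots$, list the truth values of $I$ using two new letters. This defines a continuous map $e:\mathcal I_P\to B^{\mathbb Z}$ with $|B|=2|A|^2+2$.

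For each $l$, a window of fixed length in $\sigma^te(I)$ determines $T_P^t(I)\cap\mathcal A_l$. The window shows whether $t<s_l$. If so, it shows $t$ and the finitely many relevant atoms of $I$. If not, we apply $\phi_l$ to the named track. Hence $\sigma^te(I)\mapsto T_P^t(I)$, for $t\ge0$, is well defined and uniformly continuous. It extends to the closure of its domain, where it carries $\sigma$ to $T_P$.

*The network.* It remains to embed the full shift over $B=\{0,\dots,m-1\}$ in a standard network. Put $J_i=[2i,2i+1]$ and $V=[-1,m]$. We need functions $g,c,\psi$ such that:

- $g'>2$ on $J_i$, and $g(J_i)\supseteq[0,2m]$;
- $|c-i|<1/4$ on $J_i$;
- $0<\psi<1/4$ and $0<\psi'<1/2$ on $V$.

Functions that are affine on these intervals satisfy the conditions with room to spare, and rectifiers or triangles produce them exactly. The other three activation functions approximate them in the $C^1$ norm on these intervals. For this, convolve a smooth extension with a narrow kernel and take Riemann sums; for sigmoids, do so with the derivative and integrate. So $F(u,v)=(g(u),\,c(u)+\psi(v))$ can be chosen as a standard network.

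For $y\in B^{\mathbb Z}$, let $u(y)$ be the unique point with $g^t(u(y))\in J_{y_t}$ for all $t\ge0$. By contraction there is a unique continuous $v:B^{\mathbb Z}\to V$ with $v(\sigma y)=c(u(y))+\psi(v(y))$. Then $\Phi=(u,v)$ is continuous and $F\circ\Phi=\Phi\circ\sigma$.

The map $\Phi$ is injective. First, $u(y)$ determines $y_0,y_1,\dots$. The integer nearest to $v(y)$ is $y_{-1}$. Injectivity of $g$ on $J_{y_{-1}}$ and of $\psi$ on $V$ then recovers $\Phi(\sigma^{-1}y)$, and we repeat.

Finally, if $h(Y)<1$, replace $Y$ by its product with a zero-entropy subshift without periodic points. By Krieger's theorem [21], a subshift of entropy below 1 without periodic points embeds in $\{0,1\}^{\mathbb Z}$. So $m=10$ suffices for all such programs. □

### 3.3 Counting Periodic Orbits

Our lower bounds use a counting form of the mechanism behind the first systems of finite entropy without symbolic extensions [8].

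**Lemma 3.5.** *Let $\pi:Y\to Z_P$ be a symbolic extension, let $Z'\subseteq Z_P$ be closed and invariant, and let $a>0$. Let $x:Z_P\to\{0,1\}^{\mathbb Z}$ record the values of one atom. Suppose that for infinitely many $p$ there are at least $2^{ap}/p$ nonempty closed invariant subsets of $Z'$ which $x$ maps onto pairwise distinct orbits of $p$-periodic sequences. Then for every $\epsilon>0$ one of these subsets, $Z''$, satisfies*

$$h(\pi^{-1}Z'')\le h(\pi^{-1}Z')-a+\epsilon.$$

*Proof.* Choose $r$ such that $y_{[-r,r]}$ determines $x(\pi y)(0)$. A word of length $p+2r$ determines $p$ consecutive values of the atom, and these determine a $p$-periodic orbit. So for fixed $p$ the sets $L_{p+2r}(\pi^{-1}Z'')$ are disjoint subsets of $L_{p+2r}(\pi^{-1}Z')$. The smallest of them gives

$$h(\pi^{-1}Z'')\le\frac{\log|L_{p+2r}(\pi^{-1}Z')|-ap+\log p}{p+2r}.$$

Now take $p$ large. □

**Example 3.6.** *No network represents $P_{\rm belt}$ exactly.* Suppose $\pi$ were a symbolic extension of its runs. Let $Z'$ consist of the runs whose first $k$ walls are $0=n_1<\dots<n_k$ and whose sequences $x_{n_1},\dots,x_{n_{k-1}}$ lie in prescribed orbits of the required periods. Placing the next wall at $m$ allows at least $2^p/p$ orbits for $x_{n_k}$, where $p=2(m-n_k)$. By Lemma 3.5, some choice lowers $h(\pi^{-1}Z')$ by at least $1/2$. This step can be repeated forever, contradicting $h(Y)<\infty$.

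## 4 Constructing Rates from Trees

In Example 3.6, each belt costs one bit per step. A belt that uses only a fraction $a$ of its places will cost $a$ bits. We now let these fractions depend on the positions of the walls, so that the total cost reflects the well-foundedness of trees.

Fix a $\Pi^1_1$ set $Q$ of nonnegative rationals, and let $\alpha=\sup Q\in[0,\infty]$, with $\sup\emptyset=0$. Fix also $\lambda=2^{-D}$ with $D\in\mathbb N$.

We may close $Q$ downwards, and take trees $V_q$ as in Section 2.4. For rational $q\ge0$, let $U_q$ have one child of the root for each rational $q'\in[0,q]$, labelled by a code of $q'$, with a copy of $V_{q'}$ attached there. Then:

- the trees $U_q$ are uniformly decidable and increase with $q$;
- $U_q$ is well-founded for $q<\alpha$;
- $U_q$ has an infinite path for $q>\alpha$.

### 4.1 Defining the Rates

**Definition 4.1.** Let $S=\{n_1<n_2<\dots\}\subseteq\mathbb N$ be finite or infinite. We define *rates* $a_k$ and their sums $t_k=a_1+\dots+a_k$ recursively, starting from $t_0=0$.

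For $j\ge1$, let $i_k(j)$ be the least $i\in\{1,\dots,k\}$ with

$$t_{k-1}-t_{i-1}<\lambda2^{-j}.$$

Call a depth $d\ge1$ *blocked at $k$* if the tree $U_{t_{k-1}+\lambda2^{-d}}$ contains no sequence $(w_1,\dots,w_d)$ with $w_j\le n_{i_k(j)}$ for all $j\le d$.

Let $d_k$ be the least depth $d\le n_k$ blocked at $k$, or $n_k+1$ if there is none. Put $a_k=\lambda2^{-d_k}$.

The rate $a_k$ is computable from $n_1,\dots,n_k$, and $0<a_k\le\lambda/2$. Informally, level $j$ of the tree is searched up to the element of $S$ that was current when the sum was about $\lambda2^{-j}$ smaller. If the sum stalls, these bounds freeze, and a well-founded tree forces the sum to move again.

**Lemma 4.2.** *For every infinite $S$ we have $\sum_ka_k\ge\alpha$.*

*Proof.* Suppose $t_k\to t<\alpha$, and choose a rational $q$ with $t<q<\alpha$. For fixed $j$, the index $i_k(j)$ is nondecreasing in $k$. It is bounded by any $i$ with $t-t_{i-1}<\lambda2^{-j}$. So $n_{i_k(j)}$ has an eventual value $b(j)$.

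The sequences in $U_q$ that are bounded termwise by $b$ form a finitely branching well-founded tree, which is finite by König's lemma. Choose $d$ greater than its height and such that $t+\lambda2^{-d}\le q$. For all large $k$, the depth $d$ is blocked at $k$ and $d\le n_k$. Then $a_k\ge\lambda2^{-d}$, contradicting convergence. □

### 4.2 Bounding the Rates along a Path

The full sum can exceed $\alpha$. However, a belt enclosed in a fixed range of cells is periodic and adds no entropy to that range. Only the last belt starting in each range will matter, and an infinite path tells us how to choose the ranges.

**Lemma 4.3.** *Let $\alpha<\infty$ and $\epsilon>0$. There are integers $0=m_0<m_1<\dots$ with the following property. For $S\subseteq\mathbb N$, let $g_r(S)$ be the rate of the largest element of $S\cap[m_r,m_{r+1})$, or $0$ if this set is empty. Then for every $S$,*

$$\sum_{r\ge0}g_r(S)\le\max(\alpha,2\lambda)+4\epsilon.$$

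*Proof.* Choose a rational $q\in(\alpha,\alpha+\epsilon)$, an infinite path $(f(1),f(2),\dots)$ of $U_q$, and $J\ge1$ with $2^{-J}<\epsilon$. Choose the $m_r$ increasing, with

$$m_r\ge\max\{J+r,\ f(1),\dots,f(J+r)\}\qquad(r\ge1).$$

Let $S$ be nonempty. Call $k$ *selected* if $n_k$ is the largest element of $S$ in its range $[m_r,m_{r+1})$. Let $k_0$ be the first selected index. Then $n_k\ge m_1$ for all $k>k_0$. The rate $a_k$ is the length of $[t_{k-1},t_k]$, and these intervals do not overlap. We divide the selected indices into three classes.

*Class A: $t_k\le\max(q,\ t_{k_0-1}+2\lambda)$.* This class contains $k_0$. Its intervals start at or after $t_{k_0-1}$, so their total length is at most $\max(q,2\lambda)$.

*Class B: $k$ is not in A, $n_k\in[m_r,m_{r+1})$, and $d_k>J+r$.* Here $r\ge1$, and each $r$ occurs at most once. The total is at most $\sum_{r\ge1}2^{-J-r}<\epsilon$.

*Class C: all others.* Here $t_k>q$ and $d_k\le J+r\le n_k$, so $d_k$ is blocked at $k$. The tree examined at that depth is $U_{t_k}\supseteq U_q$, which contains $(f(1),\dots,f(d_k))$. Hence some $j\le d_k$ satisfies $n_{i_k(j)}<f(j)$.

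Let $i^*(j)$ be the least $i$ with $n_i\ge f(j)$. This index does not depend on $k$. Since $n_k\ge m_r\ge f(j)$, we have $i_k(j)<i^*(j)\le k$. Therefore

$$0\le t_{k-1}-t_{i^*(j)-1}\le t_{k-1}-t_{i_k(j)-1}<\lambda2^{-j}.$$

Also $a_k\le\lambda2^{-j}$, so

$$[t_{k-1},t_k]\subseteq[\,t_{i^*(j)-1},\ t_{i^*(j)-1}+2\lambda2^{-j}\,].\tag{3}$$

If $j\le J$, then $n_{k_0+1}\ge m_1\ge f(j)$, and so $i^*(j)\le k_0+1$. By (3), $t_k\le t_{k_0}+\lambda\le t_{k_0-1}+2\lambda$, which would put $k$ in class A. Thus $j>J$. By (3) again, class C has total length at most $\sum_{j>J}2\lambda2^{-j}<2\epsilon$.

Adding the three bounds proves the lemma. □

## 5 Constructing Monadic Programs

We now extend $P_{\rm belt}$ to a program $P=P(Q,D)$ that enforces the rates. A network must handle every interpretation, so we cannot assume that auxiliary predicates are initialised properly. We deal with this by letting all control information flow away from cell 0. It then contributes no entropy, whatever its initial values.

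### 5.1 Assembling the Layers

Each cell has five layers. As explained in Section 2.1, their update rules translate into a monadic program.

**Layout.** The bits $\mathit{wall}(n)$ and $\mathit{gate}(n)$ never change. Write $u_n$ for this pair, and let $S=\{n_1<n_2<\dots\}$ be the set of walls. The layout $u$ is *legal* if:

- cell $0$ is a wall;
- the gates are exactly the cells $n_k+D+d_k$;
- $n_{k+1}>n_k+D+d_k$ whenever $n_{k+1}$ exists.

Any violation can be detected computably from a finite prefix of $u$. So from $D$ and an index of $Q$ we can compute a Turing machine $\mathcal M$ that halts if and only if $u$ is illegal. It has a single one-sided tape, with $u$ on a read-only track.

**Clock.** Writing primes for new values, we set

$$
\begin{aligned}
\mathit{odd}(n)'&=\mathit{odd}(n)\oplus \mathit{tick}(n),\\
\mathit{tick}(n)'&=\mathit{wall}(n)\vee(\mathit{tick}(n-1)\wedge \mathit{odd}(n-1)).
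\end{aligned}
$$

Bits of cell $-1$ count as false. In a run, a wall ticks at all times, and every other cell repeats every second tick of its left neighbour. So a cell at distance $j$ from the last wall at or before it ticks exactly on one residue class modulo $2^j$.

**Checker.** Let $C_n$ be the configuration of $\mathcal M$ after $n$ steps, with the input track erased from square $n$ onwards. A halting configuration is repeated. Then $C_n$ is blank beyond square $n$. To obtain $C_{n+1}$, write $u_n$ into the first empty input square and perform one step. Let $W_n$ be the symbol $\#$ followed by the first $2^{n+2}-1$ squares of $C_n$. These squares include the nonblank part of $C_{n+1}$, and each new letter depends only on $u_n$ and the old letters within distance 2.

Each cell emits one letter per step. Cell $0$ uses a counter modulo 4 to emit $W_0$ periodically. Cell $n+1$ stores the last five letters emitted by cell $n$, and a bit that flips whenever $\#$ reaches the middle of this buffer. While the bit is 1, it emits the updated middle letter, using $u_n$ and keeping $\#$. While the bit is 0, it emits blanks.

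Thus cell $n+1$ turns two consecutive copies of $W_n$ into one copy of $W_{n+1}$. By induction, in every run, cell $n$ emits a shift of $\dots W_nW_nW_n\dots$. In particular, some cell emits a halting state if and only if the layout is illegal.

**Belts.** We use the clauses of $P_{\rm belt}$ for $\mathit{left}$ and $\mathit{right}$. To each body we add the condition that $\mathit{err}$ is false in the cell of the head.

**Errors.** Cell $n$ *raises an alarm* if it emits a halting state, or if $\mathit{gate}(n)\wedge \mathit{right}(n)\wedge\neg \mathit{tick}(n)$ holds. The bit $\mathit{err}(n)'$ is true if and only if cell $n$ raises an alarm or one of $\mathit{err}(n-1),\mathit{err}(n),\mathit{err}(n+1)$ holds. Spreading error states of this kind are standard, see e.g. [18].

### 5.2 Describing the Runs

Call layout, clock and checker the *control layers*. A run is *clean* if $\mathit{err}$ holds nowhere at any time, and *dead* if it holds everywhere at all times. A binary sequence is *$a$-sparse* if its ones lie in a single residue class modulo $1/a$.

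**Lemma 5.1.**

1. *For each $m$, the control layers of the first $m$ cells have only finitely many histories over all runs.*
2. *For every invariant measure on $Z_P$, almost every run is clean or dead. In a dead run all belt atoms are false.*
3. *In a clean run the layout is legal and (1) holds. Each $x_{n_k}$ is $a_k$-sparse, and it is $2(n_{k+1}-n_k)$-periodic if $n_{k+1}$ exists.*
4. *Given a legal layout and sequences as in 3, there is a clean run with this layout in which each $x_{n_k}$ is a shift of the given sequence.*

*Proof.* 1. These layers of these cells evolve by a self-map of a finite set. Such a map has finitely many two-sided orbits.

2. Each $\mathit{err}(n)$ is nondecreasing in time, so by invariance it is almost surely constant. Since errors spread, the constants agree for all $n$. The last claim follows from the belt clauses.

3. No alarm occurs, so the layout is legal, and the belts behave as in Example 2.1. The gate $n_k+D+d_k$ lies before the next wall. It therefore ticks on one residue class modulo $2^{D+d_k}=1/a_k$. By (1), the absence of alarms at this gate makes $x_{n_k}$ sparse.

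4. By compactness, the control layers have a two-sided orbit over the given layout. Shift each sequence so that its ones pass its gate at ticks. Fill the belts according to (1), and let $\mathit{err}$ be false throughout. No alarm is raised. □

### 5.3 Computing the Entropy

**Theorem 5.2.** *From $D\in\mathbb N$ and an index of a $\Pi^1_1$ set $Q$ of nonnegative rationals, one can compute a monadic program $P$ with*

$$\sup Q\ \le\ H(P)\ \le\ \max(\sup Q,\ 2^{1-D}).$$

*Proof.* Take $P=P(Q,D)$, with $\alpha$ and $\lambda$ as before.

*Lower bound.* Let $\pi:Y\to Z_P$ be a symbolic extension, and let $\epsilon>0$. We choose walls $0=n_1<n_2<\dots$ and periodic orbits $O_1,O_2,\dots$ recursively. Let $Z_k$ be the closed invariant set of clean runs whose first $k$ walls are $n_1,\dots,n_k$ and which have $x_{n_i}\in O_i$ for $i<k$.

Given $Z_k$, consider any $m>n_k+D+d_k$ for which $p=2(m-n_k)$ is a multiple of $1/a_k$. There are at least $2^{a_kp}/p$ orbits of $a_k$-sparse $p$-periodic sequences. Taking $n_{k+1}=m$ and any of these as $O_k$ gives a nonempty set $Z_{k+1}$, by Lemma 5.1(4) for the legal layout with walls $n_1,\dots,n_k,m$. By Lemma 3.5, we can make the choice so that

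$$h(\pi^{-1}Z_{k+1})\le h(\pi^{-1}Z_k)-a_k+\epsilon2^{-k}.$$

Entropy is nonnegative, so $h(Y)\ge\sum_ka_k-\epsilon$. By Lemma 4.2 this is at least $\alpha-\epsilon$. Hence $H(P)\ge\alpha$. In particular, no symbolic extension exists if $\alpha=\infty$.

*Upper bound.* Let $\alpha<\infty$ and $\epsilon>0$. Take $m_r$ and $g_r$ from Lemma 4.3, and put $C=\max(\alpha,2\lambda)+4\epsilon$. Let $h_r(\mu)$ be the entropy of the process on the first $m_r$ cells, so that $h_0=0$. Put

$$\Delta_r=h_{r+1}-h_r,\qquad G_r(\mu)=\int g_r(S)\,d\mu,$$

where $S$ is the set of walls of the run. Each $g_r$ depends on finitely many cells, so $G_r$ is continuous and affine. Moreover $\sum_rG_r\le C$.

We claim that $0\le\Delta_r\le G_r$. The first inequality is clear. For the second, both sides are affine. So by Lemma 5.1(2) we may assume that the layout of the first $m_{r+1}$ cells is almost surely fixed, and that runs are almost surely dead or almost surely clean.

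In the dead case, $h_{r+1}(\mu)=0$ by Lemma 5.1(1). In the clean case, by (1), the history of the first $m_{r+1}$ cells is determined by:

- the history of the first $m_r$ cells;
- the history of the control layers in the first $m_{r+1}$ cells;
- the sequences $x_n$ for all walls in $[m_r,m_{r+1})$ except the last;
- the sequence $x_{n_k}$ for the last wall in that range, if there is one.

The second and third items take finitely many values, the third because these sequences have fixed periods. They add no entropy. The fourth is $a_k$-sparse, so it has at most $a_k^{-1}2^{a_kn+1}$ possible words of length $n$. It adds at most $a_k=g_r(S)$. This proves the claim.

Now define

$$E=C-\sum_{r\ge0}(G_r-\Delta_r).$$

This function is affine, and $0\le E\le C$. For every $j$,

$$E-h_j=C-\sum_{r<j}G_r-\sum_{r\ge j}(G_r-\Delta_r)\ \ge\ C-\sum_rG_r\ \ge\ 0.$$

Each $\Delta_r-G_r$ is nonpositive and upper semicontinuous. So $E-h_j$ is a decreasing limit of upper semicontinuous functions, and is itself upper semicontinuous. Theorem 2.3 gives $H(P)\le C$, and $\epsilon$ was arbitrary. □

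## 6 Ruling out Constructive Translations

### 6.1 Deciding whether a Network Exists

**Lemma 6.1.** *The relation $H(P)<q$, between programs and rationals, is $\Sigma^1_1$.*

*Proof.* It holds if and only if there are a finite alphabet, the set of words of a subshift $Y$, radii $r_l$, and maps $\phi_l:L_{2r_l+1}(Y)\to2^{\mathcal A_l}$ such that:

- the maps $\phi_l$ are compatible under restriction;
- sliding $\phi_l$ along the words of $Y$ gives exactly the finite sequences $(I_t\cap\mathcal A_l)_t$ that occur in runs;
- $|L_n(Y)|<2^{qn}$ for some $n\ge1$.

The first two conditions say that the $\phi_l$ define a continuous map whose image is a closed set with the same finite patterns as $Z_P$, and hence equals $Z_P$. Occurrence in a run is a $\Pi^0_1$ property, by compactness. So all conditions are arithmetical in the quantified objects. □

**Theorem 6.2.** *For $\alpha\in[0,\infty]$, the following are equivalent:*

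1. *$\alpha=H(P)$ for a finite covered program $P$;*
2. *$\alpha=H(P)$ for a monadic program $P$;*
3. *$\alpha$ is the supremum of a $\Pi^1_1$ set of nonnegative rationals.*

*Proof.* Clearly 2 implies 1. By Lemma 6.1, the set of rationals in $[0,H(P)]$ is $\Pi^1_1$, so 1 implies 3. Given 3 with $\alpha>0$, apply Theorem 5.2 with $2^{1-D}\le\alpha$. For $\alpha=0$, take the program consisting of the fact $p(s(X))$, which has a single run. □

**Theorem 6.3.** *The set of finite covered programs that have an exact network is $\Sigma^1_1$-complete under many-one reductions. More precisely, there is a standard network $F_*$ with the following property. For every $\Sigma^1_1$ set $X\subseteq\mathbb N$ there is a computable sequence of monadic programs $P_n$ such that:*

- *if $n\in X$, then $F_*$ represents $P_n$ exactly;*
- *if $n\notin X$, then no network represents $P_n$ exactly.*

*Proof.* Membership in $\Sigma^1_1$ follows from Theorem 3.4 and Lemma 6.1. The sets $Q_n=\{q\ge0\mid n\notin X\}$ are uniformly $\Pi^1_1$. Put $P_n=P(Q_n,2)$. By Theorem 5.2, $H(P_n)\le1/2$ for $n\in X$, and $H(P_n)=\infty$ otherwise. Now apply Theorem 3.4. □

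### 6.2 Finding a Network That Exists

One might still hope for a translation that succeeds whenever an exact network exists and behaves arbitrarily otherwise.

**Theorem 6.4.** *Let $B$ be a hyperarithmetical function from programs to $\mathbb N$. There is a monadic program $P$ which has exact standard networks, all of size greater than $B(P)$. Those with rectifier or triangular units have more than $B(P)$ hidden units, whatever their weights.*

*Proof.* Let $Q_e$ be the $\Pi^1_1$ set with index $e$, and let $P_e=P(Q_e,2)$ be computed from that index. The relation $q=7B(P_e)^2+1$ is $\Pi^1_1$ in $(e,q)$. By the recursion theorem, some $e$ satisfies $Q_e=\{7B(P_e)^2+1\}$. Theorem 5.2 gives $H(P_e)=7B(P_e)^2+1$. Exact networks exist by Theorem 3.4, and (2) gives both lower bounds. □

**Corollary 6.5.** *No algorithm, even with a hyperarithmetical oracle, outputs an exact standard network, or a bound on the size of one, for every monadic program that has one.*

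*Proof.* Let $B(P)$ be the size bound read from the output, or $0$ if there is none. This function is computable from the halting problem relative to the oracle. It is therefore hyperarithmetical, contradicting Theorem 6.4. □

### 6.3 Reading the Network

With the embedding of [5], the first $l$ atoms are read from the first $l$ digits. Exact networks can be forced to need far more precision, even for a single program.

**Theorem 6.6.** *There is a monadic program which $F_*$ represents exactly, but for which no exact representation by a standard network has a hyperarithmetical precision function.*

*Proof.* Take $X$ to be $\Sigma^1_1$ but not $\Pi^1_1$, and take $P_n$ from Theorem 6.3. Let $I_1,I_2,\dots$ list the finite interpretations of $P_n$, and write $T=T_{P_n}$. For a function $\rho$, an activation function and integers $d,N,\kappa$, consider the following statement.

> $(*)$ There are network parameters in $[-\kappa,\kappa]$ and points $x_1,x_2,\dots$ such that all $F^t(x_i)$, $t\ge0$, lie in $[-\kappa,\kappa]^d$, and $\|F^t(x_i)-F^{t'}(x_{i'})\|\ge2^{-\rho(l)}$ whenever $T^t(I_i)$ and $T^{t'}(I_{i'})$ differ on $\mathcal A_l$.

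The activation functions are computable and continuous. So $(*)$ asserts that a subset of a Hilbert cube, effectively closed relative to $\rho$, is nonempty. By compactness it is $\Pi^0_1$ in $\rho$, uniformly in the other data.

Let $X'$ be the set of $n$ for which $(*)$ holds with some hyperarithmetical $\rho$ and some choice of the other data. By Section 2.4, $X'$ is $\Pi^1_1$.

If $(*)$ holds, then $F^t(x_i)\mapsto T^t(I_i)$ is well defined and uniformly continuous. It extends to the closure of these orbits, where it carries $F$ to $T$. Its image is compact and dense, hence all of $\mathcal I_{P_n}$. Lemma 3.3 gives $H(P_n)<\infty$. Thus $X'\subseteq X$.

Since $X$ is not $\Pi^1_1$, there is $n\in X\setminus X'$. The network $F_*$ represents $P_n$ exactly. Any exact standard representation with precision function $\rho$ satisfies $(*)$ with $x_i=\mathrm{enc}(I_i)$ and $\kappa$ large. So $\rho$ is not hyperarithmetical. □

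## 7 Conclusions and Future Work

For approximating networks, [5] turned an existence theorem into an algorithm. We have shown that this step is impossible for exact networks. Their existence is as hard to decide as whether a computable tree has an infinite path. When they exist, neither their size nor their precision has a hyperarithmetical bound in general. A general translation must therefore accept errors, limit the number of iterations, allow an unbounded slowdown or unbounded states, or leave out programs that do have exact networks.

Definition 3.2 allows arbitrary continuous encoders and decoders, which may depend on the program. This makes the non-existence and size results apply to every narrower notion. The existence half of Theorem 6.3 does use this freedom, and Theorem 6.6 shows that requiring a computable precision function gives a strictly smaller class. We have not characterised that class.

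Two further questions remain. Our programs use negation, and we do not know whether Theorem 6.3 holds for definite programs. It is also open which programs admit an injective embedding that makes $T_P$ a network function. By Theorem 3.1, acyclicity is not enough.
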